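# MEAN LIPSCHITZ STABILITY FOR CONVEX STOCHASTIC PROGRAMS WITH SEMIALGEBRAIC DATA

Claude

*Autonomous unpublished manuscript*

For convex stochastic programs with semialgebraic integrand and constraint set, we show that the Hausdorff distance of optimal solution sets, averaged over the linear first-stage cost, is bounded by a multiple of the Wasserstein distance of the underlying distributions. The result is local, and assumes a nonempty bounded solution set and the usual Lipschitz and moment conditions. It needs no strong convexity, growth condition or density. It covers linear recourse with random costs, technology matrix and right-hand side, as well as quadratic recourse. The exponent 1 is optimal, and neither the averaging nor the semialgebraicity can be omitted. For linear-quadratic models with random right-hand side we prove a version for averages over arbitrarily small balls. The Hölder estimate of Römisch and Schultz, with exponent 1/2, follows from it.

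**Keywords:** Stochastic programs with recourse, stability of solution sets, Wasserstein metrics, semialgebraic functions.

## 1. Introduction

The distribution in a stochastic program is usually replaced by an estimate or a discretization before the program is solved. One then wants to know how far the optimal decisions have moved. Römisch and Schultz ([14], theorem 2.7) proved for the solution sets $\psi(\cdot)$ that

$$d_H(\psi(\mu),\psi(\nu))\le L\,W_1(\mu,\nu)^{1/2} \tag{1.1}$$

for $\nu$ close to $\mu$, where $d_H$ is the Hausdorff distance and $W_p$ the $L_p$-Wasserstein metric. Their theorem concerns linear recourse in which only the right-hand side is random. It requires a convex quadratic first-stage objective, a polyhedral constraint set and a strongly convex expected recourse function. Their examples show that the exponent $1/2$ is optimal, and that (1.1) fails already for one convex quadratic constraint. For random costs or technology matrices, and for quadratic recourse, they obtain only upper semicontinuity of $\psi$.

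In those examples the perturbation of the measure is tuned to one particular cost vector. We show that the loss in the exponent is confined to few cost vectors. Let $\psi(\mu,c)$ be the solution set after subtracting $c^Tx$ from the objective. In section 2 we prove, for convex semialgebraic data and $\psi(\mu,0)$ nonempty and bounded, that

$$\int_\Omega d_H(\psi(\mu,c),\psi(\nu,c))\,dc\le L\,W_p(\mu,\nu) \tag{1.2}$$

for a cube $\Omega$ around $0$ and all $\nu$ close to $\mu$ (theorems 2.3 and 2.5). The order $p$ depends on the growth of the Lipschitz modulus of the integrand in the random data. It equals 1 for linear recourse with fixed costs and 2 for the other recourse models of [14]. Thus, in the mean, solution sets obey the same estimate as the optimal values in theorem 2.4 of [14]. Both measures may be discrete or singular. We also show that for general convex data no exponent above $1/2$ is possible in (1.2), even with simple recourse.

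Section 3 returns to the model class of (1.1). For a bounded polyhedral constraint set and arbitrary $\mu,\nu$ with finite first moments, we show that the mean distance over any ball of tender prices of radius $r$ is at most a constant times $W_1(\mu,\nu)/r$ (theorem 3.2). Under strong convexity, the choice $r=W_1(\mu,\nu)^{1/2}$ gives back (1.1). Standard tools are stated in the appendix.

We close with a comparison to earlier work. For a fixed cost vector, Shapiro [17] and Römisch and Schultz [15] proved Lipschitz estimates under second-order growth or strong convexity. They use distances built from subgradients, which are not bounded by a multiple of $W_1$. Rachev and Römisch [13] treat general models, with a modulus that depends on the growth of the objective. Römisch and Wets [16] obtain Lipschitz estimates for $\varepsilon$-optimal solutions, with constants of order $1/\varepsilon$. Claus and Spürkel [7] extend the square-root estimate to strongly convex risk-averse models. Estimates linear in $W_1$ are available under strong convexity when the gradient of the integrand is Lipschitzian in the random data (cf. [9]), which excludes linear recourse. Problem-dependent transport costs are used for optimal values in [12].

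Linear perturbation of the objective is an established device; see [5] for generic properties of a single semialgebraic program. Averaged stability of minimizers appears in online learning [1,18]. The bound of Suggala and Netrapalli [18] needs no convexity, but it is linear in the *Lipschitz modulus* of the perturbation. For recourse functions this modulus need not tend to zero with $W_1(\mu,\nu)$. Closest to (1.2) is the inequality of Chazal, Cohen-Steiner and Mérigot for gradients of convex functions ([6], theorem III.5). Applied to conjugate functions, it gives (1.2) with $W_p^{1/2}$ on the right. With exponent 1, we know of (1.2) for linear recourse only in separable cases, where it reduces to the quantile formula for $W_1$.

## 2. Wasserstein metrics and mean stability of solution sets

Throughout, $\|\cdot\|$ is the Euclidean norm, cubes are compact and parallel to the axes, and $\operatorname{osc}_U\varphi:=\sup_U\varphi-\inf_U\varphi$. A set is semialgebraic if it is a finite Boolean combination of sets given by polynomial inequalities. A mapping is semialgebraic if its graph is.

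For a semialgebraic set $Z\subset\mathbb R^s$, let $\mathcal M_p(Z)$ be the set of Borel probability measures on $Z$ with finite $p$th moment. With $D(\mu,\nu)$ denoting the set of probability measures on $Z\times Z$ with marginals $\mu$ and $\nu$,

$$W_p(\mu,\nu):=\inf_{\eta\in D(\mu,\nu)}\Big(\int\|z-\tilde z\|^p\,d\eta\Big)^{1/p}.$$

The expectation of a semialgebraic integrand is in general not semialgebraic. For a discrete measure it is, but its complexity grows with the number of atoms. We get around this by expressing the mean displacement of the solution through a Jacobian determinant. Since determinants are multilinear, only $m+1$ atoms need to be considered at a time, where $m$ is the dimension of the decision vector.

Two propositions prepare this. The first is a standard counting argument of tame geometry (cf. [19]).

**PROPOSITION 2.1**

Let $\Theta$ be a semialgebraic set and $\Phi:\mathbb R^m\times\Theta\to\mathbb R^m$ a semialgebraic mapping such that each $\Phi_\theta:=\Phi(\cdot,\theta)$ is locally Lipschitzian. Then there is a constant $N_0$ such that

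$$\int_U|\det D\Phi_\theta(x)|\,dx\le N_0\operatorname{vol}(\Phi_\theta(U))$$

for all $\theta\in\Theta$ and all compact $U\subset\mathbb R^m$.

*Proof*

By lemma A.1(b), the number of connected components of $\Phi_\theta^{-1}(y)$ is bounded by some $N_0$ independent of $(\theta,y)$. Let $U'$ be the set of points of $U$ at which $\Phi_\theta$ has a nonsingular derivative. Each such point is isolated in its fibre, so every fibre meets $U'$ in at most $N_0$ points. Now apply lemma A.2 to the indicator function of $U'$. □

**PROPOSITION 2.2**

Let $G_0,G_1:\mathbb R^m\to\mathbb R$ be semialgebraic and strongly convex, with Lipschitzian gradients. For $t\in[0,1]$ put $G_t:=(1-t)G_0+tG_1$, and let $x_t(c)$ be the minimizer of $G_t(x)-c^Tx$. Let $\Psi_{t,i}:\mathbb R^m\to\mathbb R^m$ be obtained from $\nabla G_t$ by replacing its $i$th component by $\Delta:=G_1-G_0$. Then, for every cube $\Omega$,

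$$\int_\Omega\|x_1(c)-x_0(c)\|\,dc\le\sum_{i=1}^m\int_0^1\int_{x_t(\Omega)}|\det D\Psi_{t,i}(x)|\,dx\,dt.$$

*Proof*

There is $\alpha>0$ with $\|\nabla G_t(x)-\nabla G_t(y)\|\ge\alpha\|x-y\|$ for all $t,x,y$. Each $\nabla G_t$ is a bi-Lipschitzian bijection of $\mathbb R^m$ with inverse $x_t$. From $\nabla G_{t'}(x_t(c))=c+(t'-t)\nabla\Delta(x_t(c))$ we get

$$\alpha\|x_{t'}(c')-x_t(c)\|\le\|c'-c\|+|t'-t|\,\|\nabla\Delta(x_t(c))\|.$$

Hence $(t,c)\mapsto x_t(c)$ is locally bounded, and then locally Lipschitzian. By Tonelli's theorem,

$$\int_\Omega\|x_1(c)-x_0(c)\|\,dc\le\sum_{i=1}^m\int_0^1\int_\Omega|(\partial_tx_t(c))_i|\,dc\,dt. \tag{2.1}$$

By lemma A.1(c), $G_0$ and $G_1$ are $C^2$ outside a closed null set $E$. Fix $t\in(0,1)$. For $c$ outside the null set $\nabla G_t(E)$, the implicit function theorem gives

$$H\,\partial_tx_t(c)=-\nabla\Delta(x),\qquad\text{where } x=x_t(c),\quad H=\nabla^2G_t(x).$$

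Since $H$ is symmetric, its $j$th column is the gradient of $\partial_jG_t$. Replacing its $i$th column by $\nabla\Delta(x)$ therefore produces $D\Psi_{t,i}(x)^T$. By Cramer's rule,

$$|(\partial_tx_t(c))_i|\,\det H=|\det D\Psi_{t,i}(x)|.$$

Substituting $c=\nabla G_t(x)$ in the inner integral of (2.1) (lemma A.2) gives the assertion. □

We now consider the programs

$$\mathbf P(\mu,c)\qquad\min\{F(x,\mu)-c^Tx:\ x\in C\},\qquad F(x,\mu):=\int_Zf(x,z)\,\mu(dz),$$

with solution sets $\psi(\mu,c)$. For compact $C$, let $\ell(z)$ be the least Lipschitz modulus of $f(\cdot,z)$ on $C$, and put

$$\omega(z,\tilde z):=\operatorname{osc}_C\big(f(\cdot,z)-f(\cdot,\tilde z)\big),\qquad T_f(\mu,\nu):=\inf_{\eta\in D(\mu,\nu)}\int\omega\,d\eta.$$

Let $\mathcal M_f$ be the set of Borel probability measures on $Z$ for which $\ell$ and all $f(x,\cdot)$, $x\in C$, are integrable. The following is our central result.

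**THEOREM 2.3**

Let

(1) $C\subset\mathbb R^m$ be nonempty, compact, convex and semialgebraic;

(2) $f:C\times Z\to\mathbb R$ be semialgebraic, with $f(\cdot,z)$ convex and Lipschitzian for each $z\in Z$.

Then there is a constant $N$ such that, for all $\mu,\nu\in\mathcal M_f$ and every cube $\Omega\subset\mathbb R^m$ with edge length $R$,

$$\int_\Omega d_H(\psi(\mu,c),\psi(\nu,c))\,dc\le N\,(R+4\Lambda)^{m-1}\,T_f(\mu,\nu), \tag{2.2}$$

where $\Lambda:=\max\{\int\ell\,d\mu,\int\ell\,d\nu\}$. The constant $N$ depends only on $m$, $s$ and on the number and degrees of the polynomials describing $C$ and the graph of $f$.

*Proof*

The functions $\ell$ and $\omega$ are semialgebraic, hence Borel. By lemma A.4, for each $\mu\in\mathcal M_f$ the set $\psi(\mu,c)$ is a single point for almost all $c$, and this point depends measurably on $c$.

*Step 1: regularization and choice of $N$.* The function

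$$\bar f(x,z):=\min_{y\in C}\{f(y,z)+\ell(z)\|x-y\|\}\qquad(x\in\mathbb R^m)$$

is convex in $x$, has Lipschitz modulus $\ell(z)$, and equals $f(x,z)$ for $x\in C$. For $0<\varepsilon\le1$ put

$$f_\varepsilon(x,z):=\min_{y\in\mathbb R^m}\Big\{\bar f(y,z)+\frac{\|x-y\|^2}{2\varepsilon}\Big\},\qquad \pi_\varepsilon(x):=\frac{d(x,C)^2}{2\varepsilon}+\frac\varepsilon2\|x\|^2.$$

By lemma A.3, both functions are convex in $x$ with Lipschitzian gradients, and

$$\|\nabla_xf_\varepsilon(x,z)\|\le\ell(z),\qquad 0\le\bar f(x,z)-f_\varepsilon(x,z)\le\varepsilon\ell(z)^2/2. \tag{2.3}$$

By lemma A.1(a), both functions and their gradients are semialgebraic jointly in $(x,z,\varepsilon)$.

Call $\Phi:\mathbb R^m\to\mathbb R^m$ *elementary* if, for some $\varepsilon$ and some index $i$,

- its $i$th component is $f_\varepsilon(\cdot,\tilde z)-f_\varepsilon(\cdot,z)$ with $z,\tilde z\in Z$;
- for each $j\ne i$, its $j$th component is either $\partial_j\pi_\varepsilon$ or $\partial_jf_\varepsilon(\cdot,z^j)$ with some $z^j\in Z$.

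The elementary mappings are Lipschitzian. They form $m2^{m-1}$ semialgebraic families, each parametrized by $\varepsilon$ and at most $m+1$ points of $Z$. Let $N_0$ be a constant for which proposition 2.1 holds for all these families, and put $N:=mN_0$.

We may include the coefficients of the polynomials describing $C$ and $f$ among the parameters. Indeed, the coefficient vectors for which (1) and (2) hold form a semialgebraic set, and a given number of polynomials admits only finitely many Boolean combinations. This gives the stated dependence of $N$.

*Step 2: the regularized estimate for discrete measures.* Let $\mu=\frac1n\sum_{l=1}^n\delta_{z_l}$ and $\nu=\frac1n\sum_{l=1}^n\delta_{\tilde z_l}$. We apply proposition 2.2 to

$$G_0:=\pi_\varepsilon+\frac1n\sum_{l=1}^nf_\varepsilon(\cdot,z_l),\qquad G_1:=\pi_\varepsilon+\frac1n\sum_{l=1}^nf_\varepsilon(\cdot,\tilde z_l).$$

Write $x^\varepsilon_t(c)$ for the minimizers, and $U_t$ for the compact set $x_t^\varepsilon(\Omega)$. List the points $z_1,\dots,z_n,\tilde z_1,\dots,\tilde z_n$ as $\zeta_1,\dots,\zeta_{2n}$. Put $\varphi_0:=\pi_\varepsilon$ and $\varphi_k:=f_\varepsilon(\cdot,\zeta_k)$ for $k\ge1$. Then

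$$G_t=\sum_{k=0}^{2n}w_k\varphi_k,\qquad\Delta=\frac1n\sum_{l=1}^n\Delta_l,\qquad\Delta_l:=f_\varepsilon(\cdot,\tilde z_l)-f_\varepsilon(\cdot,z_l),$$

where $w_0=1$, $w_k=(1-t)/n$ for $1\le k\le n$, and $w_k=t/n$ for $k>n$. Note that $\sum_{k\ge1}w_k\ell(\zeta_k)\le\Lambda$.

If $x=x_t^\varepsilon(c)$ with $c\in\Omega$, then $\nabla G_t(x)=c$ and (2.3) give

$$\|\nabla\pi_\varepsilon(x)-c\|\le\Lambda. \tag{2.4}$$

Consequently $\operatorname{osc}_{U_t}\partial_j\varphi_k\le\lambda_k$ for all $j$ and $k$, where $\lambda_0:=R+2\Lambda$ and $\lambda_k:=2\ell(\zeta_k)$ for $k\ge1$. These numbers satisfy

$$\sum_{k=0}^{2n}w_k\lambda_k\le R+4\Lambda. \tag{2.5}$$

Fix $i$. For a multi-index $\mathbf k=(k_j)_{j\ne i}\in\{0,\dots,2n\}^{m-1}$, let $\Phi_{l,\mathbf k}$ be the elementary mapping with $i$th component $\Delta_l$ and $j$th component $\partial_j\varphi_{k_j}$ for $j\ne i$. The determinant is linear in each row, so almost everywhere

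$$\det D\Psi_{t,i}=\frac1n\sum_{l=1}^n\sum_{\mathbf k}\Big(\prod_{j\ne i}w_{k_j}\Big)\det D\Phi_{l,\mathbf k}.$$

The set $\Phi_{l,\mathbf k}(U_t)$ lies in a box of volume $(\operatorname{osc}_{U_t}\Delta_l)\prod_{j\ne i}\lambda_{k_j}$. Proposition 2.1 and (2.5) now yield

$$\begin{aligned}\int_{U_t}|\det D\Psi_{t,i}|\,dx&\le N_0\Big(\sum_{k=0}^{2n}w_k\lambda_k\Big)^{m-1}\frac1n\sum_{l=1}^n\operatorname{osc}_{U_t}\Delta_l\\&\le N_0(R+4\Lambda)^{m-1}\,\frac1n\sum_{l=1}^n\operatorname{osc}_{U_t}\Delta_l.\end{aligned} \tag{2.6}$$

*Step 3: the limit $\varepsilon\to0$.* The atoms remain fixed in this step. With $P_C$ the projection onto $C$,

$$\nabla\pi_\varepsilon(x)=(\varepsilon^{-1}+\varepsilon)(x-P_Cx)+\varepsilon P_Cx.$$

Hence (2.4) implies $d(x,C)=O(\varepsilon)$, uniformly in $t$ and $x\in U_t$. By (2.3) it follows that $\operatorname{osc}_{U_t}\Delta_l\le\omega(z_l,\tilde z_l)+O(\varepsilon)$, uniformly in $t$.

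For $y\in C$, the minimality of $x_0^\varepsilon(c)$, together with $\pi_\varepsilon\ge0$ and (2.3), gives

$$\int\bar f(x_0^\varepsilon(c),z)\,\mu(dz)-c^Tx_0^\varepsilon(c)\le F(y,\mu)-c^Ty+O(\varepsilon).$$

So every cluster point of the bounded family $x_0^\varepsilon(c)$, as $\varepsilon\to0$, belongs to $\psi(\mu,c)$. For almost all $c\in\Omega$, therefore, $x_0^\varepsilon(c)$ converges to the only point of $\psi(\mu,c)$. The same holds for $x_1^\varepsilon(c)$ and $\psi(\nu,c)$. Proposition 2.2, (2.6) and Fatou's lemma give

$$\int_\Omega d_H(\psi(\mu,c),\psi(\nu,c))\,dc\le N(R+4\Lambda)^{m-1}\,\frac1n\sum_{l=1}^n\omega(z_l,\tilde z_l). \tag{2.7}$$

*Step 4: general measures.* Let $\mu,\nu\in\mathcal M_f$ and $\eta\in D(\mu,\nu)$. The function $\omega$ is $\eta$-integrable, since $\omega(z,\tilde z)\le(\ell(z)+\ell(\tilde z))\operatorname{diam}C$. By the strong law of large numbers there is a sequence $(z_l,\tilde z_l)$ along which the averages of

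$$\omega(z,\tilde z),\quad\ell(z),\quad\ell(\tilde z),\quad f(x,z),\quad f(x,\tilde z)$$

converge to their $\eta$-integrals, for all $x$ in a countable dense subset of $C$.

Let $\mu_n,\nu_n$ be the discrete measures formed from the first $n$ pairs. The functions $F(\cdot,\mu_n)$ have bounded Lipschitz moduli, so they converge to $F(\cdot,\mu)$ uniformly on $C$. Likewise $F(\cdot,\nu_n)\to F(\cdot,\nu)$ uniformly. For almost all $c$, all these countably many problems have unique solutions, and the solutions then converge. Applying (2.7) to $\mu_n,\nu_n$ and using Fatou's lemma, we obtain (2.2) with $\int\omega\,d\eta$ in place of $T_f(\mu,\nu)$. It remains to take the infimum over $\eta$. □

*Remark 2.4*

No condition number of the data and no regularity of the measures enters $N$. The proof does not give a useful numerical value for $N$, which may grow quickly with the dimension. Semialgebraicity was used only through lemma A.1. Hence (2.2) also holds, with $N$ depending on $f$ and $C$, for data definable in an o-minimal structure on the real field [8].

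Next we pass to Wasserstein metrics and to unbounded constraint sets.

**THEOREM 2.5**

Let $p\ge1$, and let

(1) $C\subset\mathbb R^m$ be nonempty, closed, convex and semialgebraic;

(2) $f:\mathbb R^m\times Z\to\mathbb R$ be semialgebraic and convex in $x$;

(3) there be, for each $\rho>0$, a constant $L_\rho$ such that for all $x\in[-\rho,\rho]^m$ and $z,\tilde z\in Z$

$$|f(x,z)-f(x,\tilde z)|\le L_\rho\max\{1,\|z\|,\|\tilde z\|\}^{p-1}\|z-\tilde z\|.$$

(a) If $C$ is bounded, then for every cube $\Omega$ and every $M>0$ there is $L>0$ such that

$$\int_\Omega d_H(\psi(\mu,c),\psi(\nu,c))\,dc\le L\,W_p(\mu,\nu) \tag{2.8}$$

for all $\mu,\nu\in\mathcal M_p(Z)$ with $p$th moments at most $M$.

(b) If $\mu\in\mathcal M_p(Z)$ and $\psi(\mu,0)$ is nonempty and bounded, then there are a cube $\Omega$ centred at $0$ and constants $L,\delta>0$ with the following property. Whenever $\nu\in\mathcal M_p(Z)$ and $W_p(\mu,\nu)<\delta$, the sets $\psi(\nu,c)$, $c\in\Omega$, are nonempty and (2.8) holds.

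*Proof*

Let $\rho>0$, and let $\mu,\nu$ have $p$th moments at most $M$. By (3) and Hölder's inequality,

$$\inf_{\eta\in D(\mu,\nu)}\int\sup_{x\in[-\rho,\rho]^m}|f(x,z)-f(x,\tilde z)|\,d\eta\le L_\rho(1+2M)^{1-1/p}\,W_p(\mu,\nu). \tag{2.9}$$

(a) Choose $\rho$ with $C\subset[-\rho,\rho]^m$. By (3), $|f(x,z)|\le L'(1+\|z\|^p)$ for $x\in[-\rho-1,\rho+1]^m$, with some constant $L'$. Convexity then gives $\ell(z)\le2L'(1+\|z\|^p)$. Thus $\mu,\nu\in\mathcal M_f$ and $\Lambda\le2L'(1+M)$. Moreover, $T_f(\mu,\nu)$ is at most twice the left side of (2.9). Theorem 2.3 yields (2.8).

(b) Fix $x_*\in\psi(\mu,0)$, and choose $\rho$ with $\psi(\mu,0)\subset(-\rho,\rho)^m$. Let $S$ be the intersection of $C$ with the boundary of $[-\rho,\rho]^m$. By compactness there is $\gamma>0$ such that $F(x,\mu)\ge F(x_*,\mu)+3\gamma$ for all $x\in S$.

The measures $\nu$ with $W_p(\mu,\nu)\le1$ have uniformly bounded $p$th moments. By (2.9), we can therefore choose $\delta\le1$ and $\Omega$ so small that

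$$|F(x,\nu)-c^Tx-F(x,\mu)|\le\gamma$$

for $x\in[-\rho,\rho]^m$, $c\in\Omega$ and $W_p(\mu,\nu)<\delta$. The objective of $\mathbf P(\nu,c)$ is then strictly larger on $S$ than at $x_*$. By convexity, it is also strictly larger on $C\setminus[-\rho,\rho]^m$. So $\psi(\nu,c)$ does not change when $C$ is replaced by $C_\rho:=C\cap[-\rho,\rho]^m$, and (a) applies. □

Let us specialize to recourse models. Here $f(x,z)=g(x)+\tilde Q(x,z)$, where $g:\mathbb R^m\to\mathbb R$ is any convex semialgebraic function. For *linear recourse*,

$$\tilde Q(x,z)=\min\{q^Ty:\ Wy=b-Ax,\ y\ge0\}. \tag{2.10}$$

The matrix $W$ has complete recourse, that is, it maps the nonnegative orthant onto the whole space. The set $Z$ consists of those $z=(q,A,b)$ for which $W^Tu\le q$ is solvable. For *quadratic recourse*,

$$\tilde Q(x,z)=\max\{-y^THy+(b-Ax)^Ty:\ Dy\le d,\ y\ge0\}, \tag{2.11}$$

where $H$ is symmetric positive definite and $Z$ consists of those $z=(A,b,d)$ for which the constraints are consistent.

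Both integrands are semialgebraic by lemma A.1(a). They are convex in $x$ and satisfy (3) with $p=2$. If $q$ is non-random, (2.10) satisfies (3) with $p=1$. These facts are recorded in section 2 of [14]. So theorem 2.5 applies to all these models, for every closed convex semialgebraic $C$.

In particular, the assumptions of theorem 2.7 in [14] imply those of theorem 2.5(b) with $p=1$, and this remains so when strong convexity is deleted from them.

*Remark 2.6*

The exponent in (2.8) is optimal. Let $f(x,z)=|z-x|$ and $C=Z=[-1,1]$. For almost all $c\in(-1,1)$, the solution of $\mathbf P(\mu,c)$ is the $(1+c)/2$-quantile of $\mu$. The quantile formula for $W_1$ (cf. remark 2.11 in [14]) gives

$$\int_{-1}^1d_H(\psi(\mu,c),\psi(\nu,c))\,dc=2W_1(\mu,\nu).$$

The mean cannot be replaced by a stronger one. As in remark 2.9 of [14], let $\mu$ be uniform on $[-1/2,1/2]$. Obtain $\nu$ by moving the mass of $(-\varepsilon,0)$ to $-\varepsilon$ and that of $(0,\varepsilon)$ to $\varepsilon$, where $0<\varepsilon<1/2$. Then

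$$W_1(\mu,\nu)=\varepsilon^2,\qquad d_H(\psi(\mu,c),\psi(\nu,c))=\max\{\varepsilon-|c|/2,\,0\}\quad(|c|<1). \tag{2.12}$$

The $L_a$-norm of this function of $c$ is of order $\varepsilon^{1+1/a}$. For no $a\in(1,\infty]$ is this $O(W_1(\mu,\nu))$, although $F(\cdot,\mu)$ is strongly convex near its minimizer.

The next proposition shows that averaging and convexity alone do not give (2.8). For general convex data, the exponent $1/2$ obtained from [6] cannot be raised.

**PROPOSITION 2.7**

There are a convex function $g:\mathbb R^2\to\mathbb R$ and numbers $\varepsilon_k\downarrow0$ with the following property. For the simple recourse model $f(x,z)=g(x)+|z-x_2|$, $C=[-1,1]^2$, for every cube $\Omega\subset[-1/2,1/2]^2$ of positive volume and every $\beta>1/2$,

$$W_1(\delta_0,\delta_{\varepsilon_k})^{-\beta}\int_\Omega d_H(\psi(\delta_0,c),\psi(\delta_{\varepsilon_k},c))\,dc\to\infty\qquad(k\to\infty).$$

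*Proof*

For $k\ge1$ put $\varepsilon_k:=4^{-k^2}$ and $l_k:=(4^{-k}\varepsilon_k)^{1/2}=\varepsilon_k^{1/2+1/(2k)}$. Define

$$g_k(t):=\max_{j\in\mathbb Z}\,(2jl_kt-j^2l_k^2)=t^2-d(t,l_k\mathbb Z)^2,$$

$$g(x):=\sup_{k\ge1}\{g_k(x_1)+4^{-k}(x_2-\varepsilon_k/2)\}.$$

The function $g$ is finite and convex, has Lipschitz modulus at most $1/4$ in $x_2$, and satisfies $g(x_1,0)=x_1^2$.

At $x_2=\varepsilon_k$, the $k$th term of the supremum is at least $x_1^2+l_k^2/4$. The later terms are at most $x_1^2+l_k^2/4$, and the earlier ones are at most $x_1^2$. Hence $g(x_1,\varepsilon_k)=g_k(x_1)+l_k^2/2$.

Let $c\in\Omega$ and $z\in[0,1]$. Since $1/4+|c_2|<1$, every solution of $\mathbf P(\delta_z,c)$ has $x_2=z$. For $z=0$, its first coordinate is $c_1/2$. For $z=\varepsilon_k$ and $c_1/2\notin l_k\mathbb Z$, its first coordinate is the midpoint of the interval of the grid $l_k\mathbb Z$ that contains $c_1/2$. The integral is thus at least $(1/4+o(1))\,l_k\operatorname{vol}(\Omega)$, whereas $W_1(\delta_0,\delta_{\varepsilon_k})=\varepsilon_k$. □

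We finish the section with two consequences. The first admits integer first-stage variables.

**COROLLARY 2.8**

Let $C$ and $f$ be as in theorem 2.3. In $\mathbf P(\mu,c)$, require in addition that certain coordinates of $x$ be integers, and suppose that the feasible set remains nonempty. Then (2.2) holds with a constant $N$ independent of $\mu$, $\nu$ and $\Omega$.

*Proof*

Fixing the integer coordinates splits the feasible set into nonempty compact convex semialgebraic sets $C_1,\dots,C_J$. Let $v_j(\mu,c)$ be the optimal value over $C_j$. By lemma A.4, for almost all $c$ the problems for $\mu$ and $\nu$ have unique solutions. Say they lie in $C_j$ and $C_k$, respectively. The contribution of those $c$ with $j=k$ is bounded by applying theorem 2.3 to each $C_j$.

Let $j\ne k$. Since $\operatorname{osc}_C(F(\cdot,\mu)-F(\cdot,\nu))\le T_f(\mu,\nu)$, we have

$$0\le v_k(\mu,c)-v_j(\mu,c)\le T_f(\mu,\nu).$$

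Let $i$ be an integer coordinate in which $C_j$ and $C_k$ differ. The middle term is affine in $c_i$, with slope of absolute value at least 1. So these inequalities confine $c$ to a subset of $\Omega$ of volume at most $R^{m-1}T_f(\mu,\nu)$. All pairs $j\ne k$ together contribute at most $J^2(\operatorname{diam}C)R^{m-1}T_f(\mu,\nu)$. □

The second consequence concerns individual cost vectors.

**COROLLARY 2.9**

Adopt the assumptions and notation of theorem 2.5(b).

(a) If $0<W_p(\mu,\nu)<\delta$ and $\tau>0$, then $d_H(\psi(\mu,c),\psi(\nu,c))\le\tau W_p(\mu,\nu)$ for all $c\in\Omega$ outside a set of volume at most $L/\tau$. This set depends on $\nu$.

(b) Let $\nu_n\in\mathcal M_p(Z)$ and $W_p(\mu,\nu_n)\le a_n$ with $0<a_n<\delta$. Then, for almost all $c\in\Omega$ and every $\beta>1$,

$$d_H(\psi(\mu,c),\psi(\nu_n,c))=o(n^\beta a_n).$$

*Proof*

Part (a) is Markov's inequality. For (b), let $\beta>1$ be rational. By (2.8), the series $\sum_n n^{-\beta}a_n^{-1}d_H(\psi(\mu,c),\psi(\nu_n,c))$ has a finite integral over $\Omega$. Its terms therefore tend to zero for almost all $c$. □

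For example, discretize $\mu$ on a grid of mesh $\sigma=2^{-n}$ by moving the mass of each cell to one point of $Z$ in that cell. Then $W_p(\mu,\nu_n)\le\sqrt s\,\sigma$. For almost every $c\in\Omega$, the solution sets converge at the rate $o(\sigma|\log\sigma|^\beta)$ for every $\beta>1$, with no regularity assumption on $\mu$.

## 3. Mean stability on small balls for random right-hand sides

The bound (2.2) does not in general shrink to zero with the cube. For the model class of (1.1) we now prove an estimate with the right dependence on the size of the averaging set.

In this section $g$ is convex quadratic, $C$ is a nonempty polyhedron, and only $z=b\in\mathbb R^s$ is random in (2.10). By linear programming duality,

$$f(x,z)=g(x)+h(z-Ax),\qquad h(v)=\max_{1\le j\le J}d_j^Tv,$$

where $d_1,\dots,d_J$ are the vertices of the nonempty polytope $\{d:W^Td\le q\}$. We vary only the price $u\in\mathbb R^s$ of the tender $Ax$, that is, we take $c=A^Tu$. The sets $\psi(\mu,A^Tu)$ may then have positive dimension for every $u$.

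The following lemma rests on the Cauchy–Binet argument known from weighted least squares (cf. [3]).

**LEMMA 3.1**

Given $v_1,\dots,v_n\in\mathbb R^m$, there is $\Gamma>0$ such that

$$\|H^{-1}v_k\|\le\Gamma\,v_k^TH^{-1}v_k\qquad(k=1,\dots,n)$$

for every nonsingular matrix $H=\sum_k\lambda_kv_kv_k^T$ with all $\lambda_k\ge0$.

*Proof*

For each set $I$ of $m-1$ indices, define $w_I\in\mathbb R^m$ by $w_I^Ty=\det((v_k)_{k\in I},y)$, and put $\lambda_I:=\prod_{k\in I}\lambda_k$. The Cauchy–Binet formula gives

$$(\det H)\,y^TH^{-1}y=\det(H+yy^T)-\det H=\sum_I\lambda_I(w_I^Ty)^2$$

for all $y$. Hence $(\det H)H^{-1}=\sum_I\lambda_Iw_Iw_I^T$. Choose $\Gamma$ such that $\|w_I\|\le\Gamma|w_I^Tv_k|$ for the finitely many pairs $(I,k)$ with $w_I^Tv_k\ne0$. Then

$$(\det H)\|H^{-1}v_k\|\le\sum_I\lambda_I\|w_I\|\,|w_I^Tv_k|\le\Gamma\sum_I\lambda_I(w_I^Tv_k)^2=\Gamma(\det H)\,v_k^TH^{-1}v_k.\qquad\square$$

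**THEOREM 3.2**

In the setting of this section, let $C$ be bounded. Then there is a constant $K$, depending only on $g$, $C$, $A$ and $h$, such that

$$\frac1{\operatorname{vol}(B)}\int_Bd_H(\psi(\mu,A^Tu),\psi(\nu,A^Tu))\,du\le\frac Kr\,W_1(\mu,\nu) \tag{3.1}$$

for all $\mu,\nu\in\mathcal M_1(\mathbb R^s)$ and every ball $B\subset\mathbb R^s$ of any radius $r>0$.

*Proof*

*Step 1: reduction to tenders.* By lemma A.4, for almost all $u$ the set $A\psi(\mu,A^Tu)$ is a single point $\chi_\mu(u)$. For these $u$ we have $\psi(\mu,A^Tu)=\Sigma(\chi_\mu(u))$, where

$$\Sigma(\chi):=\operatorname{argmin}\{g(x):\ x\in C,\ Ax=\chi\}.$$

This decomposition is also used in [15]. By lemma A.5, it suffices to prove

$$\int_B\|\chi_\mu(u)-\chi_\nu(u)\|\,du\le K'r^{s-1}W_1(\mu,\nu) \tag{3.2}$$

with $K'$ depending only on the data.

*Step 2: regularization.* The function $h$ has gradient $d_j$ in the interior of the cone $K_j:=\{v:h(v)=d_j^Tv\}$. For each pair $e=(j,k)$ with $j<k$, put $\sigma_e:=\|d_j-d_k\|$ and $a_e:=(d_j-d_k)/\sigma_e$. The set $K_j\cap K_k$ lies in the hyperplane $a_e^\perp$. Let $\mathcal H_e$ be the $(s-1)$-dimensional Hausdorff measure restricted to $K_j\cap K_k$. Integration by parts on each cone shows that the distributional Hessian of $h$ is $\sum_e\sigma_ea_ea_e^T\mathcal H_e$.

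For $0<\varepsilon\le1$, let $h_\varepsilon$ be the convolution of $h$ with the normal density of mean $0$ and covariance $\varepsilon^2I$. Let $\gamma_\varepsilon$ be the one-dimensional normal density of mean $0$ and variance $\varepsilon^2$. Then $h_\varepsilon$ is smooth and convex, $h_\varepsilon-h=O(\varepsilon)$ uniformly, and

$$\nabla^2h_\varepsilon(v)=\sum_e\theta_e(v)\,a_ea_e^T,\qquad0\le\theta_e(v)\le\sigma_e\gamma_\varepsilon(a_e^Tv). \tag{3.3}$$

The upper bound follows by enlarging $K_j\cap K_k$ to all of $a_e^\perp$.

Write $C=\{x:b_i^Tx\le\beta_i\text{ for all }i\}$ with finitely many constraints, and put $\pi(x):=\sum_i\max\{b_i^Tx-\beta_i,0\}^3$. Let $\eta\in D(\mu,\nu)$ and $z_t:=(1-t)z+t\tilde z$. Define

$$G_t(x):=g(x)+\frac\varepsilon2\|x\|^2+\frac{\pi(x)}\varepsilon+\int h_\varepsilon(z_t-Ax)\,\eta(dz,d\tilde z).$$

The function $G_t$ is strongly convex. By dominated convergence, $\nabla G_t(x)$ is $C^1$ in $(t,x)$. So the solution $x_t(u)$ of $\nabla G_t(x)=A^Tu$ is $C^1$ in $(t,u)$.

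Consider the finite family of vectors consisting of the $b_i$, the $A^Ta_e$, and an orthonormal eigenbasis of the constant matrix $\nabla^2g$. By (3.3), every Hessian $H=\nabla^2G_t(x)$ has the form required in lemma 3.1 for this family. Let $\Gamma$ be the corresponding constant. It does not depend on $\varepsilon$ or $\eta$.

*Step 3: the estimate.* Differentiating $\nabla G_t(x_t(u))=A^Tu$ gives, with $H=\nabla^2G_t(x_t(u))$,

$$D_ux_t(u)=H^{-1}A^T,\qquad\partial_tx_t(u)=\sum_eH^{-1}A^Ta_e\int\theta_e(z_t-Ax_t(u))\,a_e^T(\tilde z-z)\,d\eta.$$

Fix $t$ and put $y_e(u):=a_e^TAx_t(u)$. The derivative of $y_e$ in the direction $a_e$ is

$$y_e'(u)=(A^Ta_e)^TH^{-1}A^Ta_e\ge0.$$

Lemma 3.1 and (3.3) therefore yield

$$\|\partial_tx_t(u)\|\le\Gamma\sum_e\sigma_e\int\gamma_\varepsilon(a_e^Tz_t-y_e(u))\,y_e'(u)\,\|\tilde z-z\|\,d\eta.$$

For fixed $(z,\tilde z)$, integrate $\gamma_\varepsilon(a_e^Tz_t-y_e(u))\,y_e'(u)$ along a line parallel to $a_e$. The substitution $y=y_e(u)$ shows that the result is at most $\int\gamma_\varepsilon=1$. The projection of $B$ onto $a_e^\perp$ has measure $V_{s-1}r^{s-1}$, where $V_{s-1}$ is the volume of the unit ball of $\mathbb R^{s-1}$ and $V_0=1$. Integrating over $u\in B$ and $t\in[0,1]$, we obtain

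$$\int_B\|x_1(u)-x_0(u)\|\,du\le\Gamma V_{s-1}\Big(\sum_e\sigma_e\Big)r^{s-1}\int\|\tilde z-z\|\,d\eta. \tag{3.4}$$

*Step 4: the limit $\varepsilon\to0$.* For $y\in C$, the minimality of $x_0(u)$ gives

$$F(x_0(u),\mu)-u^TAx_0(u)+\varepsilon^{-1}\pi(x_0(u))\le F(y,\mu)-u^TAy+O(\varepsilon).$$

The function $F(\cdot,\mu)$ has an affine minorant, and $\pi$ grows cubically because $C$ is bounded. Hence, as $\varepsilon\to0$, the points $x_0(u)$ stay bounded, $\pi(x_0(u))\to0$, and all cluster points lie in $\psi(\mu,A^Tu)$. It follows that $Ax_0(u)\to\chi_\mu(u)$ for almost all $u$. In the same way, $Ax_1(u)\to\chi_\nu(u)$. Applying Fatou's lemma to (3.4) and taking the infimum over $\eta$ proves (3.2). □

Theorem 3.2 assumes nothing about $\mu$ beyond a first moment. To confirm that it strengthens theorem 2.7 of [14], we derive that theorem from it.

**COROLLARY 3.3** (Römisch and Schultz [14])

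In the setting of this section, let $\mu\in\mathcal M_1(\mathbb R^s)$ and let $\psi(\mu,0)$ be nonempty and bounded. Suppose that $\chi\mapsto\int h(z-\chi)\,\mu(dz)$ is strongly convex on an open convex set $V\supset A\psi(\mu,0)$. Then there is $L>0$ such that $d_H(\psi(\mu,0),\psi(\nu,0))\le L\,W_1(\mu,\nu)^{1/2}$ whenever $W_1(\mu,\nu)$ is sufficiently small.

*Proof*

As in the proof of theorem 2.5(b), we may replace $C$ by the polytope $C_\rho$. By strong convexity, $A\psi(\mu,0)$ is a single point $\chi_*$. Moreover, there is $\kappa>0$ such that

$$F(x,\mu)\ge\min_CF(\cdot,\mu)+\kappa\|Ax-\chi_*\|^2\qquad(x\in C,\ Ax\in V).$$

For small $u$, compactness gives $A\psi(\mu,A^Tu)\subset V$. Optimality then gives $\kappa\|\chi_\mu(u)-\chi_*\|^2\le u^T(\chi_\mu(u)-\chi_*)$, so that $\|\chi_\mu(u)-\chi_*\|\le\|u\|/\kappa$.

Let $\chi\in A\psi(\nu,0)$. Adding the optimality inequalities for $\mathbf P(\nu,0)$ and $\mathbf P(\nu,A^Tu)$ gives $u^T\chi\le u^T\chi_\nu(u)$. For small $r$ and almost all $u$ with $\|u\|\le r$, it follows that

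$$\max\Big\{\frac{u^T(\chi-\chi_*)}{\|u\|},\,0\Big\}\le\|\chi_\nu(u)-\chi_*\|\le\|A\|\,d_H(\psi(\mu,A^Tu),\psi(\nu,A^Tu))+\frac r\kappa.$$

The mean of the left side over this ball is $\alpha_s\|\chi-\chi_*\|$, where $\alpha_s>0$ depends only on $s$. By (3.1),

$$\alpha_s\|\chi-\chi_*\|\le\|A\|K\,W_1(\mu,\nu)/r+r/\kappa.$$

For $\nu\ne\mu$, take $r=W_1(\mu,\nu)^{1/2}$. We have $\psi(\mu,0)=\Sigma(\chi_*)$, and $\psi(\nu,0)$ is the union of the sets $\Sigma(\chi)$ with $\chi\in A\psi(\nu,0)$. Lemma A.5 completes the proof. □

*Remark 3.4*

The factor $1/r$ in (3.1) cannot be improved, even under strong convexity. In example (2.12), the mean over $[-r,r]$ equals $W_1(\mu,\nu)/r$ whenever $2W_1(\mu,\nu)^{1/2}\le r\le1$. Thus (3.1) is sharp, up to the constant, on the whole range between the Hölder estimate (1.1) and the Lipschitz estimate (1.2).

## Appendix

The following known results were used above.

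**LEMMA A.1** [4,8]

(a) A set defined from semialgebraic sets by finitely many Boolean operations and quantifiers over real variables is semialgebraic. In particular, partial infima, partial suprema and partial derivatives of semialgebraic functions are semialgebraic where they exist and are finite.

(b) If $S\subset\mathbb R^k\times\mathbb R^m$ is semialgebraic, then the number of connected components of $\{x:(\theta,x)\in S\}$ is bounded uniformly in $\theta\in\mathbb R^k$.

(c) A semialgebraic function on $\mathbb R^m$ is $C^2$ outside a closed set of measure zero.

**LEMMA A.2** (area formula, [10], section 3.3)

If $\Phi:\mathbb R^m\to\mathbb R^m$ is locally Lipschitzian and $\varphi\ge0$ is measurable, then

$$\int\varphi(x)\,|\det D\Phi(x)|\,dx=\int\sum_{x\in\Phi^{-1}(y)}\varphi(x)\,dy.$$

**LEMMA A.3** (Moreau envelopes, [2], chapters 6 and 10)

Let $\varphi:\mathbb R^m\to\mathbb R$ be convex with Lipschitz modulus $l$. Then $\varphi_\varepsilon(x):=\min_y\{\varphi(y)+\|x-y\|^2/(2\varepsilon)\}$ is convex and differentiable, and $0\le\varphi-\varphi_\varepsilon\le\varepsilon l^2/2$. Its gradient has norm at most $l$ and Lipschitz modulus at most $1/\varepsilon$. For a nonempty closed convex set $C$, the function $d(x,C)^2/2$ is convex and has the Lipschitzian gradient $x-P_Cx$.

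**LEMMA A.4**

Let $X\subset\mathbb R^m$ be nonempty and compact, $\varphi:X\to\mathbb R$ continuous, and $A$ a $k\times m$ matrix. For almost all $u\in\mathbb R^k$, the image under $A$ of $\operatorname{argmin}\{\varphi(x)-u^TAx:x\in X\}$ is a single point, and this point depends measurably on $u$.

*Proof*

Every point of the image is a subgradient at $u$ of the finite convex function $u\mapsto\max_{x\in X}\{u^TAx-\varphi(x)\}$. This function is differentiable almost everywhere. □

**LEMMA A.5** (Klatte and Thiere [11])

Let $g$ be convex quadratic, $C$ a nonempty polytope and $A$ a matrix. Then $\Sigma(\chi)=\operatorname{argmin}\{g(x):x\in C,\ Ax=\chi\}$ is Lipschitzian on $A(C)$ with respect to the Hausdorff distance.

## References

[1] N. Agarwal, A. Gonen and E. Hazan, Learning in non-convex games with an optimization oracle, in: *Proc. 32nd Conference on Learning Theory* (2019).

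[2] A. Beck, *First-Order Methods in Optimization* (SIAM, Philadelphia, 2017).

[3] A. Ben-Tal and M. Teboulle, A geometric property of the least squares solution of linear equations, Linear Algebra Appl. 139 (1990) 165–170.

[4] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry* (Springer, Berlin, 1998).

[5] J. Bolte, A. Daniilidis and A.S. Lewis, Generic optimality conditions for semialgebraic convex programs, Math. Oper. Res. 36 (2011) 55–70.

[6] F. Chazal, D. Cohen-Steiner and Q. Mérigot, Stability of boundary measures, INRIA Research Report 6219 (2007), arXiv:0706.2153.

[7] M. Claus and K. Spürkel, Strong convexity for risk-averse two-stage models with fixed complete linear recourse, arXiv:1812.08109 (2018).

[8] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497–540.

[9] D. Drusvyatskiy and L. Xiao, Stochastic optimization with decision-dependent distributions, arXiv:2011.11173 (2020).

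[10] L.C. Evans and R.F. Gariepy, *Measure Theory and Fine Properties of Functions* (CRC Press, Boca Raton, 1992).

[11] D. Klatte and G. Thiere, Error bounds for solutions of linear equations and inequalities, Z. Oper. Res. 41 (1995) 191–214.

[12] N. Peyrousset and B. Tran, Stability of two-stage stochastic programs under problem-dependent costs, arXiv:2603.08087 (2026).

[13] S.T. Rachev and W. Römisch, Quantitative stability in stochastic programming: The method of probability metrics, Math. Oper. Res. 27 (2002) 792–818.

[14] W. Römisch and R. Schultz, Stability analysis for stochastic programs, Ann. Oper. Res. 30 (1991) 241–266.

[15] W. Römisch and R. Schultz, Lipschitz stability for stochastic programs with complete recourse, SIAM J. Optim. 6 (1996) 531–547.

[16] W. Römisch and R.J.-B. Wets, Stability of ε-approximate solutions to convex stochastic programs, SIAM J. Optim. 18 (2007) 961–979.

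[17] A. Shapiro, Quantitative stability in stochastic programming, Math. Progr. 67 (1994) 99–108.

[18] A.S. Suggala and P. Netrapalli, Online non-convex learning: Following the perturbed leader is optimal, arXiv:1903.08110 (2019).

[19] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834 (Springer, Berlin, 2004).
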